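\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}\Delta\mathcal{H}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Additive Classifiers Extrapolate under Correlation Shift\\ with Dimension-Free Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model is often used on a domain where the features keep their individual distributions but are correlated differently than in training. Dong and Ma proved that additive models $f(x)=\sum_{i=1}^k f_i(x_i)$ tolerate such a shift under the squared loss when the features are Gaussian. They asked whether this extends to classification and to richer models. We prove that it does for jointly Gaussian features. If two thresholded additive models disagree with probability $\eta$ on the source, they disagree with probability at most $64\,\eta^{1/\gamma}$ on the target. The exponent $\gamma$ is controlled by the extreme eigenvalues of the two covariances, whatever the number and dimensions of the feature blocks. No margin, smoothness or moment assumption is needed. For two blocks, the optimal worst-case exponent is the product of the two condition numbers. The results extend to decision trees and ReLU networks of bounded size built on additive functions, and our bound for a single threshold implies the two-block theorem of Dong and Ma. We also show that, for well-conditioned covariances, the $\HH$-distance of additive classifiers has the order of the operator norm of the covariance shift.
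\end{abstract}

\section{Introduction}

The dependence between features often changes more from one domain to the next than the features themselves. Two factories may record the same ranges of vibration and temperature, although the two readings rise together in one factory and move in opposite directions in the other. A fault detector trained in the first factory then meets combinations of readings that it has rarely seen.

\citet{dong} gave extrapolation guarantees for nonlinear models under this kind of shift. They consider additive models $f(x)=\sum_i f_i(x_i)$ with arbitrary components, and a source $P$ and a target $Q$ that give each $x_i$ the same law. For $d$ pairwise Gaussian scalar features, they bound the ratio of target to source squared error by $d/\lmin(\Sigma_P)$, where $\Sigma_P$ is the normalized source covariance. For two jointly Gaussian blocks of any dimension, their bound is $2/\lmin(\Sigma_P)$. They leave classification and larger model classes open. We study the following question:
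\begin{center}\textit{If two classifiers built from additive models rarely disagree on $P$,\\ how often can they disagree on $Q$?}\end{center}

For additive models under the squared loss, the sharp spectral answer is known. Results of \citet{guo} for scalar features, and of \citet{cdp} for blocks, give the ratio $\lmax(\Sigma_Q)/\lmin(\Sigma_P)$.

These results do not settle the question above. Two scores can have the same sign with high probability and still be far apart in every norm. Their disagreement region can also be an arbitrarily thin nonlinear slab, which moments do not detect. A change of measure does not help either, because in high dimension $P$ and $Q$ can be nearly mutually singular even when their covariances are close in operator norm.

We compare the probabilities of events directly. Let $E$ be an event that can be decided by inspecting the signs of $m$ adaptively chosen additive functions. The disagreement of two binary classifiers is the case $m=2$. We prove inequalities of the form $Q(E)\le K\,P(E)^{1/\gamma}$ in which neither $K$ nor $\gamma$ depends on the dimensions of the blocks.

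For a single threshold and $k$ blocks, every exponent $\gamma>k/\lmin(\Sigma_P)$ works, and the target need not be jointly Gaussian (Theorem~\ref{thm:one}). The two-block theorem of Dong and Ma follows from this by the central limit theorem. For two blocks and any $m$, every exponent $\gamma>\kappa_P\kappa_Q$ works, where $\kappa_P,\kappa_Q$ are the condition numbers of the covariances (Theorem~\ref{thm:two}). No exponent below $\kappa_P\kappa_Q$ is possible, already for $m=2$ (Proposition~\ref{prop:lower}). In particular, classification needs a well-conditioned \emph{target}, which regression does not.

Our main result removes the dependence on the number of blocks (Theorem~\ref{thm:many}). If both covariances have smallest eigenvalue at least $\lambda$, then
\[
Q(E)\le 8^m P(E)^{1/\gamma}\quad\text{with}\quad \gamma=e^{8\|\Sigma_P-\Sigma_Q\|/\lambda},
\qquad\text{and}\qquad
|P(E)-Q(E)|\le \frac{17m\,\|\Sigma_P-\Sigma_Q\|}{\lambda},
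\]
where $\|\cdot\|$ is the operator norm. The second inequality bounds the $\HH$-distance of a concrete nonparametric class, another problem raised by Dong and Ma. For scalar features we further show that the exponent can be taken polynomial in the condition number (Theorem~\ref{thm:scalar}).

The proof of the main result uses one structural fact: \emph{however} the blocks are divided between two parties, the sign of an additive function is a comparison between two numbers, one held by each party. When the parties' inputs are independent, a comparison splits into rectangles whose masses decay quickly. Averaging over a random division of the blocks turns this into a bound on how fast the probability of $E$ changes as the covariance moves from $\Sigma_P$ to $\Sigma_Q$.

\section{Problem Setup}

The input is $x=(x_1,\dots,x_k)\in\R^d$, with blocks $x_i\in\R^{d_i}$. Throughout, $x_i\sim\calN(0,I_{d_i})$ under both $P$ and $Q$, and $\Sigma_P,\Sigma_Q$ are the covariances of $x$. The model class is
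\[
\calF=\Big\{\textstyle\sum_{i=1}^k f_i(x_i)\;:\; f_i:\R^{d_i}\to\R\text{ is Borel}\Big\}.
\]
Since $\calF$ absorbs transformations of individual blocks, any matching non-degenerate Gaussian marginals can be normalized in this way.

An \emph{additive tree} is a binary decision tree in which each internal node tests whether $f(x)>0$ for its own $f\in\calF$, and each leaf accepts or rejects. Let $\calE_m$ be the family of acceptance sets of additive trees of depth at most $m$. We take $m\ge1$ unless stated otherwise. We say that $\calE_m$ transfers with exponent $\gamma\ge1$ and constant $K$ if
\begin{equation}\label{eq:transfer}
Q(E)\le K\,P(E)^{1/\gamma}\qquad\text{for all }E\in\calE_m.
\end{equation}
This is a uniform version of the transfer exponent of \citet{hanneke}. An exponent above $1$ is unavoidable. If $P\ne Q$ are Gaussian, their covariances have equal traces, so some linear function has larger variance under $Q$, and the ratio of its tail probabilities is unbounded.

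The next proposition converts Eq.~\eqref{eq:transfer} into guarantees for losses. In each example, one of the two models can be read as the ground truth. A \emph{ReLU network over $\calF$} is a feed-forward network in which every pre-activation, and the output, is a function in $\calF$ plus a linear combination of earlier units.

\begin{proposition}\label{prop:loss}
Suppose Eq.~\eqref{eq:transfer} holds. Then $\E_Q[\ell]\le K\,\E_P[\ell]^{1/\gamma}$ for every $\ell:\R^d\to[0,1]$ such that $\{\ell>s\}\in\calE_m$ for all $s\in(0,1)$. This covers
\begin{enumerate}
\item the disagreement of $\ind{f>0}$ and $\ind{g>0}$ for $f,g\in\calF$, with $m=2$;
\item the disagreement of two $c$-class argmax rules with scores in $\calF$, ties broken by index, with $m=2(c-1)$;
\item the loss $\min\{1,(h-h')^2\}$ for ReLU networks $h,h'$ over $\calF$ with $n$ units in total, with $m=n+2$.
\end{enumerate}
Moreover, Eq.~\eqref{eq:transfer} remains true if $P$ and $Q$ are convolved with the same arbitrary distribution.
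\end{proposition}

The last statement extends our transfer bounds to Gaussian mixtures whose component covariance shifts. The proof is in Appendix~\ref{app:loss}.

\paragraph{Relationship to the error ratio and the $\HH$-distance.}
\citet{dong} study the ratio $\tau=\sup_f \E_Q[f^2]/\E_P[f^2]$ over $f\in\calF$ with square-integrable components. The $\HH$-distance \citep{bendavid} of additive classifiers is $d_{\HH}(P,Q)=2\sup_E|P(E)-Q(E)|$, where $E$ ranges over the disagreement events in item 1. Corollaries~\ref{cor:ratio} and~\ref{cor:hh} derive bounds on both from our theorems.

\paragraph{Additional notations.}
We write $[k]=\{1,\dots,k\}$ and $x_A=(x_i)_{i\in A}$. For a matrix $\Delta$, the submatrix with row blocks in $A$ and column blocks in $B$ is $\Delta_{A,B}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We set $\Pi=\calN(0,I_d)$ and $\kappa_P=\lmax(\Sigma_P)/\lmin(\Sigma_P)$, and define $\kappa_Q$ likewise. Our normalization gives $\lmin\le1\le\lmax\le k$ for both covariances. Expressions $a\ln(K/a)$ are zero at $a=0$.

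\section{Main Results}

Section~\ref{sec:one} treats one threshold and connects our bounds to regression. Sections~\ref{sec:two} and~\ref{sec:many} treat trees of any depth, for two blocks and for arbitrarily many blocks. Section~\ref{sec:scalar} refines the latter result for scalar features.

\subsection{A Single Threshold}\label{sec:one}

We begin with the distribution of one additive function, such as the residual of a regression model.

\begin{theorem}\label{thm:one}
Let $P$ be Gaussian with $\lambda=\lmin(\Sigma_P)>0$, and let $Q$ be any distribution with the same block marginals. Set $\Lambda=k$; if $Q$ is Gaussian, one may instead set $\Lambda=\lmax(\Sigma_Q)$. For all $f\in\calF$ and $\epsilon\in(0,1)$,
\[
Q(f>0)\le \epsilon^{-k/\Lambda}\,P(f>0)^{(1-\epsilon)\lambda/\Lambda}.
\]
\end{theorem}

\begin{corollary}\label{cor:ratio}
In the same setting, $\tau\le\Lambda/\lambda$.
\end{corollary}

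For $k=2$, the corollary contains the two-block theorem of \citet{dong}. We do not claim the corollary as new, since it also follows directly from \citet{cdp}. It shows that the regression bound is a limiting case of an inequality that holds at every threshold and requires no moments.

\paragraph{Proof sketch of Theorem~\ref{thm:one}.}
If $f(x)>0$, then $f>0$ on the whole box $\prod_i\{z_i:f_i(z_i)\ge f_i(x_i)\}$. When $P(f>0)$ is small, the Gaussian reverse H\"older inequality forces the product of the probabilities of the sides of this box to be small. Each factor is a $p$-value, so their product is rarely small under $Q$. Appendix~\ref{app:one} proves the theorem and the corollary.

\subsection{Two Blocks of Multi-dimensional Features}\label{sec:two}

A disagreement region need not contain a large box around each of its points. This changes the exponent.

\begin{theorem}\label{thm:two}
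Let $k=2$ and let $P,Q$ be non-degenerate Gaussians. For all $E\in\calE_m$ and $0<\epsilon<1/(\kappa_P\kappa_Q)$,
\[
Q(E)\le (4/\epsilon)^m\,P(E)^{\frac{1}{\kappa_P\kappa_Q}-\epsilon}.
\]
\end{theorem}

The depth affects only the constant. Together with Proposition~\ref{prop:lower}, the theorem shows that for every $m\ge2$, the infimum of the exponents valid uniformly over all pairs with given condition numbers is exactly $\kappa_P\kappa_Q$.

\paragraph{Proof sketch of Theorem~\ref{thm:two}.}
A query has the form $u(x_1)>v(x_2)$. Under the product measure $\Pi$, comparing both sides with a common median decides the query outside two rectangles of mass at most $1/4$ each. Recursing partitions $E$ into rectangles whose masses $r_j$ satisfy $\sum_j r_j^{(1+\epsilon)/2}\le(4/\epsilon)^m$. Hypercontractivity bounds $Q(E)$ from above, and $P(E)$ from below, by two other power sums of the $r_j$. H\"older's inequality relates the three sums. The details are in Appendix~\ref{app:two}.

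\subsection{Arbitrarily Many Blocks}\label{sec:many}

Cutting $E$ into $k$-dimensional boxes would give bounds that deteriorate with $k$. The next theorem avoids this. We measure the shift by
\[
\delta(P,Q)=\int_0^1\frac{\|\Sigma_P-\Sigma_Q\|\,dt}{(1-t)\lmin(\Sigma_P)+t\lmin(\Sigma_Q)}
\;\le\;\frac{\|\Sigma_P-\Sigma_Q\|}{\min\{\lmin(\Sigma_P),\lmin(\Sigma_Q)\}}.
\]

\begin{theorem}\label{thm:many}
Let $k,d_1,\dots,d_k$ be arbitrary, let $P,Q$ be non-degenerate Gaussians, and let $\delta=\delta(P,Q)$. For all $E\in\calE_m$,
\[
Q(E)\le 8^m P(E)^{1/\gamma}\quad\text{with }\gamma=e^{8\delta},
\qquad\text{and}\qquad |P(E)-Q(E)|\le 17m\delta.
\]
\end{theorem}

\begin{corollary}\label{cor:hh}
If $P,Q$ are Gaussian and the eigenvalues of both covariances lie in $[\lambda,\Lambda]$ with $\lambda>0$, then
\[
\frac{\|\Sigma_P-\Sigma_Q\|}{3\Lambda}\le d_{\HH}(P,Q)\le\frac{68\,\|\Sigma_P-\Sigma_Q\|}{\lambda}.
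\]
\end{corollary}

The lower bound already holds for linear classifiers. Thus arbitrary nonlinear components increase the $\HH$-distance by a factor of at most $O(\Lambda/\lambda)$.

To compare the exponent with Theorem~\ref{thm:two}, suppose $\|\Sigma_P-I\|\le\rho_P<1$ and $\|\Sigma_Q-I\|\le\rho_Q<1$. Such bounds always exist for two non-degenerate blocks. Then $\delta(P,\Pi)\le-\ln(1-\rho_P)$, and similarly for $Q$. Applying Theorem~\ref{thm:many} twice, through $\Pi$, gives the constant $64^m$ and the exponent $((1-\rho_P)(1-\rho_Q))^{-8}$ for every $k$. This is at most the eighth power of the lower bound in Proposition~\ref{prop:lower}.

\paragraph{Proof sketch of Theorem~\ref{thm:many}.}
Let $\Delta=\Sigma_Q-\Sigma_P$, and let $\alpha(t)$ be the probability of $E$ under $\calN(0,\Sigma_P+t\Delta)$. After conditioning on everything except an isotropic part $Z$ of this Gaussian, the derivative $\alpha'(t)$ becomes an average of terms $\E[Z^\top\Delta Z\,\ind{Z\in E'}]$ with $E'\in\calE_m$. Matching marginals mean that the diagonal blocks of $\Delta$ vanish. Hence, for a uniformly random $A\subseteq[k]$,
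\begin{equation}\label{eq:decouple}
Z^\top\Delta Z=4\,\E_A\big[Z_A^\top\Delta_{A,A^c}Z_{A^c}\big].
\end{equation}
For each $A$ separately, we partition $E'$ into rectangles as in Section~\ref{sec:two}. A rectangle of mass $r$ contributes at most $\|\Delta\|\,r\ln(1/r)$. Summing gives a differential inequality for $\alpha$ with right-hand side proportional to $\alpha\ln(8^m/\alpha)$, and integrating it proves both claims. Appendix~\ref{app:many} proves the theorem and the corollary.

\subsection{Scalar Features}\label{sec:scalar}

For large shifts, the exponent of Theorem~\ref{thm:many} can be exponential in the condition number. When every block is one coordinate, a polynomial suffices.

\begin{theorem}\label{thm:scalar}
Let $d_1=\dots=d_k=1$. Let $P,Q$ be Gaussians whose covariances have eigenvalues in $[\lambda,\Lambda]$ with $\lambda>0$, and put $\kappa=\Lambda/\lambda$. There is a universal constant $C$ such that, for all $E\in\calE_m$,
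\[
Q(E)\le C\kappa^4\,16^m\,P(E)^{1/\gamma}\qquad\text{with }\gamma=Cm^2\kappa^{14}.
\]
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:scalar}.}
The paving theorem of \citet{mss} splits the coordinates into $O(\kappa^4)$ groups within which the shift has norm at most $\lambda$. Theorem~\ref{thm:many} handles the shift within groups at a constant cost in the exponent. Rounding the group sums to quantiles lets us remove and restore the correlations between groups at a polynomial cost. See Appendix~\ref{app:scalar}.

\paragraph{Remarks.}
We have not optimized the power $14$, and we do not determine the optimal exponent for $k\ge3$. Our proofs use joint Gaussianity of the source, whereas the scalar regression theorem of Dong and Ma needs only pairwise Gaussianity.

\section{Lower Bounds}

Fix $\rho_P\in[0,1)$ and $\rho_Q\in[0,1]$. Let $x_1,x_2\in\R^n$, and let the pairs $([x_1]_j,[x_2]_j)$, $j\in[n]$, be independent bivariate Gaussians with standard marginals. Their correlation is $-\rho_P$ under $P_n$ and $\rho_Q$ under $Q_n$. Thus $\kappa_P=\frac{1+\rho_P}{1-\rho_P}$ and $\kappa_Q=\frac{1+\rho_Q}{1-\rho_Q}$.

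\begin{proposition}\label{prop:lower}
There are functions $f_n,g_n$, each a sum of functions of single coordinates, such that the event $E_n=\{\ind{f_n>0}\ne\ind{g_n>0}\}$ satisfies
\[
P_n(E_n)=n^{-\kappa_P+o(1)},\qquad
Q_n(E_n)=\begin{cases}n^{-1/\kappa_Q+o(1)}&\text{if }\rho_Q<1,\\ 1/e+o(1)&\text{if }\rho_Q=1.\end{cases}
\]
\end{proposition}

Consequently, Eq.~\eqref{eq:transfer} with $m=2$ and a dimension-free constant requires $\gamma\ge\kappa_P\kappa_Q$, both for two blocks and for $2n$ scalar features. When $\rho_Q=1$, the source error tends to zero and the target error does not, although $\tau\le2/(1-\rho_P)$. The event $E_n$ says that $x_1$ and $x_2$ each have exactly one large coordinate, at the same position. It adapts the Gaussian filter construction of \citet{aumuller}. The proof is in Appendix~\ref{app:lower}.

The same distributions limit how far the model class can grow. Take $\rho_P=0<\rho_Q<1$, and let $S$ count the indices $j$ with $\ind{[x_1]_j>0}=\ind{[x_2]_j>0}$. Then $S$ is binomial, with success probability $1/2$ under $P_n$ and some fixed $p>1/2$ under $Q_n$. By Hoeffding's inequality, $E=\{S>n(1/2+p)/2\}$ has $P_n(E)\le e^{-cn}$ and $Q_n(E)\ge1-e^{-cn}$ for some $c>0$. Since $E\in\calE_{2n}$, any depth-independent exponent requires a constant exponential in $m$. Since $S$ is a sum of functions of two coordinates, no dimension-free bound holds for classifiers with arbitrary pairwise interactions.

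\section{Related Works}

The closest work is \citet{dong}, whose setting we adopt. \citet{guo} identify the extreme eigenvalues of nonlinear correlation matrices of pairwise Gaussian vectors, and \citet{cdp} prove the forward and reverse H\"older inequalities that we use. These concern second moments of sums and expectations of products. Other guarantees under structured shift cover additive regression \citep{simchowitz}, low-degree polynomials \citep{kalavasis}, and additive energy classifiers with discrete attributes \citep{mahajan}. We know of no earlier dimension-free bound on the transfer exponent or the $\HH$-distance of arbitrary additive classifiers under correlation shift.

Several of our ingredients come from theoretical computer science. The exponents $(1\pm\rho)/(1\mp\rho)$ appear in distance-sensitive hashing \citep{aumuller}, where hypercontractive inequalities are applied to collision events $\{h(x_1)=g(x_2)\}$. Theorem~\ref{thm:two} carries that argument over to order comparisons and trees. \citet{hadar} bound how well two parties can estimate a correlation with limited communication. Deducing indistinguishability from second-level Fourier bounds for a class closed under restrictions is the method of \citet{raz} and \citet{chlt}. The level-one inequality is applied to the rectangles of a protocol by \citet{girish}, among others. The median protocol for comparing two independent numbers is folklore, and Eq.~\eqref{eq:decouple} is the standard decoupling identity \citep[Section~6.1]{vershynin}. What we add in Theorem~\ref{thm:many} is a separate rectangle partition for every cut of the blocks. This gives a second-level bound that involves only the operator norm and scales with the probability of the event.

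\section{Conclusions}

Under Gaussian correlation shift, the extrapolation of additive models extends from the squared loss to classification, and to small trees and networks built on additive functions. The guarantees do not depend on the dimension or on the number of blocks. For two blocks, the optimal exponent is the product of the condition numbers. Two questions remain open.
\begin{enumerate}
\item Does every exponent above $\kappa_P\kappa_Q$ work for any number of blocks, with a constant independent of $k$? For multi-dimensional blocks we do not have even a polynomial exponent in general.
\item Does Corollary~\ref{cor:hh} have an analogue for smooth, strongly log-concave distributions with matching marginals?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Aum\"uller et~al.(2018)]{aumuller} M.~Aum\"uller, T.~Christiani, R.~Pagh, and F.~Silvestri. Distance-sensitive hashing. In \emph{PODS}, 2018.
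\bibitem[Ben-David et~al.(2010)]{bendavid} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79, 2010.
\bibitem[Chattopadhyay et~al.(2019)]{chlt} E.~Chattopadhyay, P.~Hatami, S.~Lovett, and A.~Tal. Pseudorandom generators from the second Fourier level and applications to AC0 with parity gates. In \emph{ITCS}, 2019.
\bibitem[Chen et~al.(2015)]{cdp} W.-K. Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280, 2015. arXiv:1306.2410.
\bibitem[Dong and Ma(2023)]{dong} K.~Dong and T.~Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. In \emph{ICLR}, 2023. arXiv:2211.11719.
\bibitem[Girish et~al.(2023)]{girish} U.~Girish, M.~Sinha, A.~Tal, and K.~Wu. Fourier growth of communication protocols for XOR functions. In \emph{FOCS}, 2023. arXiv:2307.13926.
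\bibitem[Guo and Zhang(2022)]{guo} Z.~Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \emph{Stochastic Processes and their Applications}, 150, 2022. arXiv:1904.12897.
\bibitem[Hadar et~al.(2019)]{hadar} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019. arXiv:1901.09100.
\bibitem[Hanneke and Kpotufe(2019)]{hanneke} S.~Hanneke and S.~Kpotufe. On the value of target data in transfer learning. In \emph{NeurIPS}, 2019.
\bibitem[Kalavasis et~al.(2024)]{kalavasis} A.~Kalavasis, I.~Zadik, and M.~Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
\bibitem[Mahajan et~al.(2025)]{mahajan} D.~Mahajan, M.~Pezeshki, C.~Arnal, I.~Mitliagkas, K.~Ahuja, and P.~Vincent. Compositional risk minimization. In \emph{ICML}, 2025.
\bibitem[Marcus et~al.(2015)]{mss} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Annals of Mathematics}, 182, 2015. arXiv:1306.3969.
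\bibitem[Raz and Tal(2019)]{raz} R.~Raz and A.~Tal. Oracle separation of BQP and PH. In \emph{STOC}, 2019.
\bibitem[Simchowitz et~al.(2023)]{simchowitz} M.~Simchowitz, A.~Ajay, P.~Agrawal, and A.~Krishnamurthy. Statistical learning under heterogeneous distribution shift. In \emph{ICML}, 2023.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Missing Proofs}

The proofs use two published theorems, stated in Appendix~\ref{app:tools}, and three lemmas, proved in Appendix~\ref{app:helpers}. Non-degenerate Gaussians on $\R^d$ all have the same null sets, a fact we use without further comment.

\subsection{Proof of Proposition~\ref{prop:loss}}\label{app:loss}

\begin{proof}
By Eq.~\eqref{eq:transfer} and the concavity of $a\mapsto a^{1/\gamma}$,
\[
\E_Q[\ell]=\int_0^1Q(\ell>s)\,ds\le K\int_0^1P(\ell>s)^{1/\gamma}ds\le K\,\E_P[\ell]^{1/\gamma}.
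\]
For item 1, query $f$ and $g$. For item 2, each argmax is found with $c-1$ comparisons, and a difference of scores lies in $\calF$. For item 3, query the pre-activations in topological order. On the inputs that reach a given node, every earlier unit equals either zero or a fixed element of $\calF$. Hence the next pre-activation also equals a fixed element of $\calF$ there. After $n$ queries, $h-h'$ equals some $f\in\calF$, and it remains to query $f-\sqrt s$ and $-f-\sqrt s$.

Finally, $\calE_m$ is invariant under translation. For any random vector $w$, concavity gives $\E_w[Q(E-w)]\le K\,\E_w[P(E-w)]^{1/\gamma}$, which is the statement about convolutions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one} and Corollary~\ref{cor:ratio}}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $E=\{f>0\}$. For $z_i\sim\calN(0,I_{d_i})$, define $S_i(c)=\Pr[f_i(z_i)\ge c]$ and $U_i=S_i(f_i(x_i))$. For $s\in[0,1]$, the set $H=\{c:S_i(c)\le s\}$ is upward closed, so $\Pr[U_i\le s]=\sup_{c\in H}S_i(c)\le s$, with $\sup\emptyset=0$. Thus $U_i>0$ almost surely and
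\[
\E\big[U_i^{-(1-\epsilon)}\big]\le\int_0^1s^{-(1-\epsilon)}ds=1/\epsilon.
\]
If $x\in E$, then $E$ contains the box $\prod_i\{z_i:f_i(z_i)\ge f_i(x_i)\}$. Theorem~\ref{thm:cdp}(ii) with $p=\lambda$ therefore gives $\prod_iU_i\le P(E)^\lambda$ on $E$. With $a=(1-\epsilon)/\Lambda$, we obtain
\[
Q(E)\le P(E)^{\lambda a}\,\E_Q\Big[\prod_iU_i^{-a}\Big]
\le P(E)^{\lambda a}\prod_i\E\big[U_i^{-a\Lambda}\big]^{1/\Lambda}
\le P(E)^{\lambda a}\epsilon^{-k/\Lambda}.
\]
The middle step is H\"older's inequality when $\Lambda=k$, and Theorem~\ref{thm:cdp}(i) when $Q$ is Gaussian and $\Lambda=\lmax(\Sigma_Q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Let $f$ have square-integrable components. It has the same mean $b$ under $P$ and $Q$. Call its variances $\sigma_P^2$ and $\sigma_Q^2$. Take $N$ independent copies of $x$ and regard the $N$ copies of $x_i$ as one block. This leaves $k,\lambda,\Lambda$ unchanged. For $t>0$, apply Theorem~\ref{thm:one} to $N^{-1/2}\sum_{j\le N}(f(x^{(j)})-b)-t$. As $N\to\infty$, the central limit theorem gives
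\[
\Pr[\sigma_Qz>t]\le\epsilon^{-k/\Lambda}\Pr[\sigma_Pz>t]^{(1-\epsilon)\lambda/\Lambda},\qquad z\sim\calN(0,1).
\]
If $\sigma_Q>0$, this forces $\sigma_P>0$. Taking logarithms, dividing by $t^2$, and letting $t\to\infty$ and then $\epsilon\to0$, we get $\sigma_Q^2\le(\Lambda/\lambda)\sigma_P^2$. This also holds when $\sigma_Q=0$. Since $\Lambda/\lambda\ge1$, the inequality is preserved when $b^2$ is added to both variances.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
Replacing $x_2$ by $-x_2$ preserves the spectrum of each covariance $\Sigma$ and turns it into $2I-\Sigma$. Hence $\lmin+\lmax=2$ for both. Setting $p=1/\lmin(\Sigma_P)$ and $q=1/\lmax(\Sigma_Q)$, we get $2p-1=\kappa_P$ and $2q-1=1/\kappa_Q$.

Let $\theta=(1+\epsilon)/2$. Apply Lemma~\ref{lem:rect} to $E$ with $\mu=\Pi$ and $A=\{1\}$, and let $r_j$ be the $\Pi$-masses of the rectangles. Applying Theorem~\ref{thm:cdp} to each rectangle gives
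\[
Q(E)\le\sum_jr_j^{q},\qquad \sum_jr_j^{p}\le P(E),\qquad\text{while}\qquad\sum_jr_j^\theta\le(4/\epsilon)^m.
\]
Let $s=(1/\kappa_Q-\epsilon)/(\kappa_P-\epsilon)\in(0,1]$. Then $2q-1=(1-s)\epsilon+s\kappa_P$, that is, $q=(1-s)\theta+sp$. By H\"older's inequality,
\[
Q(E)\le\Big(\sum_jr_j^\theta\Big)^{1-s}\Big(\sum_jr_j^p\Big)^s\le(4/\epsilon)^mP(E)^s.
\]
The theorem follows because $s\ge(1/\kappa_Q-\epsilon)/\kappa_P\ge1/(\kappa_P\kappa_Q)-\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many} and Corollary~\ref{cor:hh}}\label{app:many}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We may assume that $E$ is not a null set. Put $\Delta=\Sigma_Q-\Sigma_P$, $\Sigma_t=\Sigma_P+t\Delta$ and $\lambda_t=(1-t)\lmin(\Sigma_P)+t\lmin(\Sigma_Q)$. The diagonal blocks of $\Delta$ vanish, and $\Sigma_t\succeq\lambda_tI$ for $t\in[0,1]$.

Let $\varphi_t$ be the density of $\calN(0,\Sigma_t)$ and let $\alpha(t)=\int_E\varphi_t>0$. Taking Fourier transforms shows that $\partial_t\varphi_t=\frac12\operatorname{tr}(\Delta\nabla^2\varphi_t)$. This function has an integrable bound that is uniform in $t\in[0,1]$, so we may differentiate $\alpha$ under the integral.

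Fix $t$. Let $Y\sim\calN(0,\Sigma_t-\lambda_tI)$ and $Z\sim\Pi$ be independent, and let $\psi$ be the density of $\sqrt{\lambda_t}Z$. Then $\varphi_t(x)=\E[\psi(x-Y)]$. Since $\operatorname{tr}\Delta=0$, we have $\operatorname{tr}(\Delta\nabla^2\psi(w))=\lambda_t^{-2}(w^\top\Delta w)\psi(w)$. Therefore
\[
\alpha'(t)=\frac1{2\lambda_t}\E\Big[Z^\top\Delta Z\;\ind{Y+\sqrt{\lambda_t}Z\in E}\Big].
\]
For each $y$, the set $E_y=\{z:y+\sqrt{\lambda_t}z\in E\}$ belongs to $\calE_m$, and $\E[\Pi(E_Y)]=\alpha(t)$. Apply Lemma~\ref{lem:second} conditionally on $Y$, and then Jensen's inequality to the concave function $a\mapsto a\ln(8^m/a)$. This gives
\begin{equation}\label{eq:ode}
|\alpha'(t)|\le\frac{8\|\Delta\|}{\lambda_t}\,\alpha(t)\ln\frac{8^m}{\alpha(t)}.
\end{equation}
For $L(t)=\ln(8^m/\alpha(t))>0$, Eq.~\eqref{eq:ode} reads $|(\ln L)'|\le8\|\Delta\|/\lambda_t$. Integrating gives $L(0)\le\gamma L(1)$, and so
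\[
Q(E)\le8^m\big(P(E)/8^m\big)^{1/\gamma}\le8^mP(E)^{1/\gamma}.
\]
The function $a\ln(8^m/a)$ increases on $[0,1]$, so it is at most $m\ln8$ there. Integrating Eq.~\eqref{eq:ode} with this bound gives $|P(E)-Q(E)|\le8(\ln8)m\delta\le17m\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hh}]
The upper bound is Theorem~\ref{thm:many} with $m=2$. For the lower bound, choose a unit vector $v$ with $|v^\top\Delta v|=\|\Delta\|$. Let $\sigma_1^2\le\sigma_2^2\le\Lambda$ be the two variances of $v^\top x$, so that $\sigma_2^2-\sigma_1^2=\|\Delta\|$. The slab $E=\{-\sigma_1<v^\top x\le\sigma_1\}$ is the disagreement event of two linear classifiers. With $\phi$ the standard normal density,
\[
|P(E)-Q(E)|=2\int_{\sigma_1/\sigma_2}^1\phi
\ge2\phi(1)\Big(1-\frac{\sigma_1}{\sigma_2}\Big)
\ge\phi(1)\Big(1-\frac{\sigma_1^2}{\sigma_2^2}\Big)\ge\frac{\|\Delta\|}{6\Lambda}.\qedhere
\]
\end{proof}

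\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

\begin{proof}
The matrix $\Delta=\Sigma_Q-\Sigma_P$ has zero diagonal and norm at most $\Lambda$. Theorem~\ref{thm:paving} with $\epsilon=1/\lceil\kappa\rceil$ partitions the coordinates into $r\le(12\kappa)^4$ groups $G$ with $\|\Delta_{G,G}\|\le\lambda$. Obtain Gaussians $P',Q'$ from $P,Q$ by setting the covariances between different groups to zero. Their eigenvalues still lie in $[\lambda,\Lambda]$, and $\delta(P',Q')\le1$.

First let $E$ be the set of inputs that reach one leaf of an additive tree of depth at most $m$, and assume that it is not null. Then $E\in\calE_m$. After padding with trivial conditions, $E$ is an intersection of $m$ events of the form $\{f>0\}$ or $\{f\ge0\}$ with $f\in\calF$. Put
\[
K=2r\,8^m,\qquad g=3\kappa^3rm,\qquad L(\mu)=\ln(K/\mu(E))\ge\ln K.
\]
Lemma~\ref{lem:groups} applies to $(\mu,\nu)=(Q,Q')$ and to $(\mu,\nu)=(P',P)$. Since $K\ge2rm$, in both cases it gives $L(\nu)\le\ln K+gL(\mu)\le(1+g)L(\mu)$. Theorem~\ref{thm:many} gives $P'(E)\ge(Q'(E)/8^m)^{e^8}$, so $L(P')\le(1+e^8)L(Q')$. Chaining the three bounds,
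\[
L(P)\le\gamma_0L(Q),\qquad\gamma_0=(1+e^8)(1+g)^2=O(m^2\kappa^{14}).
\]
Hence $Q(E)\le KP(E)^{1/\gamma_0}$. A general event in $\calE_m$ is a union of at most $2^m$ leaves. Summing over them gives the constant $2^mK=O(\kappa^416^m)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Choose $t$ such that a standard normal exceeds $t$ with probability $1/n$. Then $t^2=(2+o(1))\ln n$. Let $a_j=\ind{[x_1]_j>t}$ and $b_j=\ind{[x_2]_j>t}$, and define
\[
h(x)=\Big(\sum_{j=1}^na_j-1\Big)+(n+1)\sum_{j=1}^n2^j(a_j-b_j),\qquad f_n=h+\tfrac12,\qquad g_n=h-\tfrac12.
\]
Since $h$ is integer-valued, $E_n=\{h=0\}$. The first term of $h$ has absolute value less than $n+1$, and the second is a multiple of $n+1$. So $h=0$ exactly when both vanish. By uniqueness of binary expansions, this means $a=b$ and $\sum_ja_j=1$.

Let $\rho$ be the correlation within a pair, and let $w=\Pr[a_1=b_1=1]\in[0,1/n]$. Then
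\[
\Pr[E_n]=nw\,(1-2/n+w)^{n-1},
\]
and the last factor lies between $e^{-2}-o(1)$ and $1$. For $\rho=1$ we have $w=1/n$, and the probability tends to $1/e$.

For $|\rho|<1$, we have $w\le\Pr\big[[x_1]_1+[x_2]_1>2t\big]\le e^{-t^2/(1+\rho)}$. Integrating the bivariate density over $[t,t+1]^2$ gives $w\ge e^{-t^2/(1+\rho)-O(t)}$. Thus $w=n^{-2/(1+\rho)+o(1)}$ and $\Pr[E_n]=n^{-\frac{1-\rho}{1+\rho}+o(1)}$. Taking $\rho=-\rho_P$ and $\rho=\rho_Q$ finishes the proof.
\end{proof}

\section{Gaussian H\"older Inequalities and Paving}\label{app:tools}

The first theorem extends Gaussian hypercontractivity and its reverse form to several blocks.

\begin{theorem}[Theorem 1 of \citet{cdp}, with equal exponents]\label{thm:cdp}
Let $(y_1,\dots,y_r)$ be centered jointly Gaussian vectors with covariance $\Sigma$, and let $D$ be the block-diagonal part of $\Sigma$. Let $p>0$ and let $h_1,\dots,h_r$ be nonnegative and measurable.
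\begin{enumerate}
\item[(i)] If $\Sigma\preceq pD$, then $\E[\prod_ih_i(y_i)]\le\prod_i\E[h_i(y_i)^p]^{1/p}$.
\item[(ii)] If $\Sigma\succeq pD$, then $\E[\prod_ih_i(y_i)]\ge\prod_i\E[h_i(y_i)^p]^{1/p}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Theorem 6.1 of \citet{mss}]\label{thm:paving}
Let $\Delta$ be a real symmetric matrix with zero diagonal, and let $1/\epsilon$ be a positive integer. The index set can be partitioned into at most $(6/\epsilon)^4$ groups $G$, each satisfying $\|\Delta_{G,G}\|\le\epsilon\|\Delta\|$.
\end{theorem}

\section{Helper Lemmas}\label{app:helpers}

Given a nonempty proper subset $A\subset[k]$, a \emph{rectangle} is a set $\{x:x_A\in B,\ x_{A^c}\in B'\}$ with $B,B'$ Borel.

\begin{lemma}\label{lem:rect}
Let $x_A$ and $x_{A^c}$ be independent under a probability measure $\mu$, and let $\epsilon\in(0,1)$ and $m\ge0$. Every $E\in\calE_m$ contains at most countably many disjoint rectangles $R_j$ of positive mass that cover $E$ up to a $\mu$-null set and satisfy
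\[
\sum_j\mu(R_j)^{(1+\epsilon)/2}\le(4/\epsilon)^m.
\]
\end{lemma}

\begin{proof}
Let $\theta=(1+\epsilon)/2$. Consider first one query, written as $u(x_A)>v(x_{A^c})$. Let $c$ be a median of the equal mixture of the laws of $u$ and $v$. Then
\[
\mu(u<c)+\mu(v<c)\le1,\qquad\mu(u>c)+\mu(v>c)\le1.
\]
The space is the disjoint union of the five rectangles
\[
\{u>c,\,v\le c\},\quad\{u=c,\,v<c\},\quad\{u\le c,\,v\ge c\},\quad\{u<c,\,v<c\},\quad\{u>c,\,v>c\}.
\]
The query is true on the first two and false on the third. Call the last two undecided. By independence and the AM--GM inequality, each has mass at most $1/4$.

Conditioning on a rectangle preserves the independence of $x_A$ and $x_{A^c}$. We may therefore repeat the construction inside each undecided rectangle, using the conditional measure and discarding null rectangles. After $n\ge0$ rounds there are at most $2^n$ undecided rectangles, each of mass at most $4^{-n}$. Their total mass tends to zero. In the next round each yields at most three decided rectangles, and by concavity the $\theta$-th powers of their masses sum to at most $3^{1-\theta}4^{-n\theta}$. Hence the decided rectangles $R$ partition the space up to a null set, and
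\begin{equation}\label{eq:onequery}
\sum_R\mu(R)^\theta\le\sqrt3\sum_{n\ge0}2^n4^{-n\theta}=\frac{\sqrt3}{1-2^{-\epsilon}}\le\frac4\epsilon,
\end{equation}
where we used $1-2^{-\epsilon}\ge\epsilon/2$.

Now induct on $m$. The case $m=0$ is trivial. For $m\ge1$, apply the construction to the root query. Each decided rectangle $R$ satisfies $E\cap R=E_R\cap R$ for some $E_R\in\calE_{m-1}$. Apply the induction hypothesis to $E_R$ and $\mu(\cdot\mid R)$, and intersect the resulting rectangles with $R$. They contribute at most $\mu(R)^\theta(4/\epsilon)^{m-1}$ to the sum. Eq.~\eqref{eq:onequery} completes the induction.
\end{proof}

\begin{lemma}\label{lem:second}
Let $Z\sim\Pi$, let $E\in\calE_m$, and put $\alpha=\Pi(E)$. For every symmetric $\Delta$ whose diagonal blocks vanish,
\[
\big|\E\big[Z^\top\Delta Z\,\ind{Z\in E}\big]\big|\le16\,\|\Delta\|\,\alpha\ln(8^m/\alpha).
\]
\end{lemma}

\begin{proof}
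Assume $\alpha>0$. We first recall the level-one inequality. Let $W$ be a standard Gaussian vector, let $b=\Pr[W\in B]>0$, and let $w=\E[W\mid W\in B]$. Jensen's inequality gives $e^{\|w\|^2}\le\E[e^{w^\top W}\mid W\in B]\le e^{\|w\|^2/2}/b$. Hence $\|w\|\le\sqrt{2\ln(1/b)}$.

Fix a nonempty proper subset $A\subset[k]$. Let $R$ be a rectangle whose sides have probabilities $b,b'>0$, and put $r=bb'$. Given $Z\in R$, the vectors $Z_A$ and $Z_{A^c}$ are independent. Therefore
\[
\big|\E\big[Z_A^\top\Delta_{A,A^c}Z_{A^c}\,\ind{Z\in R}\big]\big|
\le r\|\Delta\|\cdot2\sqrt{\ln(1/b)\ln(1/b')}\le\|\Delta\|\,r\ln(1/r).
\]
Partition $E$ using Lemma~\ref{lem:rect} with $\epsilon=1/2$. The masses satisfy $\sum_jr_j=\alpha$ and $\sum_jr_j^{3/4}\le8^m$. By Jensen's inequality,
\[
\sum_jr_j\ln\frac1{r_j}=4\alpha\sum_j\frac{r_j}\alpha\ln r_j^{-1/4}
\le4\alpha\ln\frac{\sum_jr_j^{3/4}}\alpha\le4\alpha\ln\frac{8^m}\alpha.
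\]
Summing over the rectangles, which dominated convergence allows, we get
\[
\big|\E\big[Z_A^\top\Delta_{A,A^c}Z_{A^c}\,\ind{Z\in E}\big]\big|\le4\|\Delta\|\,\alpha\ln(8^m/\alpha).
\]
For $A=\emptyset$ and $A=[k]$ the left side is zero. A uniformly random $A$ contains $i$ and omits $j$ with probability $1/4$ whenever $i\ne j$, which proves Eq.~\eqref{eq:decouple}. Averaging the last bound over $A$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:groups}
Split the coordinates of $\R^d$ into groups $y_1,\dots,y_r$. Let $\mu,\nu$ be centered Gaussians that give each $y_i$ the same law and whose covariances have eigenvalues in $[\lambda,\Lambda]$ with $\lambda>0$. Put $\kappa=\Lambda/\lambda$. Let $E$ be an intersection of $m$ events of the form $\{\sum_ih_i(y_i)\in J\}$, each with its own Borel functions $h_i$ and its own $J\in\{(0,\infty),[0,\infty)\}$. Then
\[
\nu(E)\ge\Big(\frac{\mu(E)}{2rm}\Big)^{3\kappa^3rm}.
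\]
\end{lemma}

\begin{proof}
We may assume $r\ge2$ and $\mu(E)>0$. Put $M=2rm/\mu(E)\ge2$ and $N=\lceil M^\kappa\rceil\le M^{2\kappa}$. We find a large box inside $E$ and then compare its two probabilities.

\emph{Step 1: rounding.} Fix one of the $m$ events and write $\xi_i=h_i(y_i)$. For each $i$, define the quantiles $c_{i,j}=\inf\{c:\mu(\xi_i\le c)\ge j/N\}$ for $0<j<N$, with $c_{i,0}=-\infty$ and $c_{i,N}=\infty$. Then $\mu(c_{i,j}<\xi_i<c_{i,j+1})\le1/N$ for $0\le j<N$. Let $\underline\xi_i$ be the largest $c_{i,j}$ that does not exceed $\xi_i$. It takes at most $N$ values, possibly including $-\infty$.

Suppose that $\sum_i\xi_i\in J$ but $\sum_i\underline\xi_i\notin J$. Rounding the terms one at a time, we find an index $i$ such that
\[
T_i+\xi_i\in J,\qquad T_i+\underline\xi_i\notin J,\qquad\text{where }T_i=\sum_{l<i}\underline\xi_l+\sum_{l>i}\xi_l.
\]
Then $T_i$ is finite, $\xi_i\ne\underline\xi_i$, and $\underline\xi_i\le-T_i\le\xi_i$. So the following event occurs:
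\[
B_i=\bigcup_{j=0}^{N-1}\big\{\xi_i\in(c_{i,j},c_{i,j+1})\text{ and }-T_i\in[c_{i,j},c_{i,j+1})\big\}.
\]

\emph{Step 2: rounding rarely matters.} Note that $T_i$ is a function of the groups other than $y_i$. Let $\Sigma$ be the covariance of $\mu$, and let $D$ be its block-diagonal part for the two blocks $y_i$ and $(y_l)_{l\ne i}$. Changing the sign of $y_i$ shows that $2D-\Sigma$ has the same spectrum as $\Sigma$. Hence $2D-\Sigma\succeq\lambda I\succeq\Sigma/\kappa$, that is, $\Sigma\preceq D/q$ with $q=(1+1/\kappa)/2\le1$.

The numbers $b_j=\mu(-T_i\in[c_{i,j},c_{i,j+1}))$ sum to at most one. Theorem~\ref{thm:cdp}(i) and concavity give
\[
\mu(B_i)\le\sum_{j=0}^{N-1}(b_j/N)^q\le N^{1-2q}=N^{-1/\kappa}\le1/M.
\]
Let $E'$ be the event that all $m$ rounded sums lie in their half-lines $J$. Since we rounded down, $E'\subseteq E$. A union bound over the $r$ groups and $m$ events gives $\mu(E')\ge\mu(E)-rm/M=\mu(E)/2\ge1/M$.

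\emph{Step 3: one box.} Fixing the $rm$ rounded values defines a box, that is, a product of Borel sets over the groups. The event $E'$ is a union of at most $N^{rm}$ such boxes. One of them, say $R$, has $\mu(R)\ge M^{-1-2\kappa rm}\ge M^{-3\kappa rm}$.

The two covariances share their block-diagonal part $D'$ for the $r$ groups, and its eigenvalues lie in $[\lambda,\Lambda]$. So both covariances lie between $D'/\kappa$ and $\kappa D'$. Let $w$ be the product of the probabilities of the sides of $R$. Theorem~\ref{thm:cdp} gives $\mu(R)\le w^{1/\kappa}$ and $\nu(R)\ge w^\kappa$. Therefore $\nu(E)\ge\nu(R)\ge\mu(R)^{\kappa^2}\ge M^{-3\kappa^3rm}$.
\end{proof}

\end{document}
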